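# Minimal Witnessing Subsystems for a Fixed Periodic Family of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem certifies a lower bound on a reachability probability by a set of states that achieves the bound on its own. Finding a smallest one is known to be NP-hard for Markov chains of directed path-partition width (dppw) 6. This paper shows that the problem stays hard when the chain consists of $N$ copies of one fixed acyclic piece, so that $N$ is the only input. It constructs such a family, with dppw at most 6, together with explicit thresholds $\lambda_N$ and a constant $c$. A minimal witness always has $cN+1$ or $cN+2$ states, and deciding which is NEXP-complete for $N$ in binary. With dppw at most 9, the same holds for the constant threshold $1/2$. Hence, unless EXP = NEXP, no polynomial-time algorithm computes minimal witnesses for these families, even when the chains are given explicitly. If the repeated piece (of width 9) and $c$ are part of the input, it is undecidable whether the smaller size occurs for some $N$. Finally, on a fixed periodic family with dppw at most 5, the domination-based algorithm of Jantsch, Piribauer and Baier stores at least $2^N$ partial subsystems. All bounds concern exact minimality.

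## 1 Introduction

When a model checker reports that a Markov chain reaches a goal with probability at least $\lambda$, one would like to know which part of the chain is responsible. A *witnessing subsystem* answers this question. It is a set of states such that the paths to the goal inside the set already have probability at least $\lambda$ [12, 5]. Smaller witnesses are more informative, which motivates the *witness problem*: is there a witness with at most $k$ states?

Funke, Jantsch and Baier proved that this problem is NP-complete for acyclic chains and polynomial for tree-shaped ones [5]. Jantsch, Piribauer and Baier introduced directed tree- and path-partition width, and proved NP-hardness at width 6 [7]. They also gave an algorithm that follows a tree partition and discards dominated partial subsystems. It beat integer programming on the bounded retransmission protocol, whose states are partitioned by the value of a counter running up to $N$. However, its observed running time still grew exponentially.

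The hard instances of [7] look very different from this benchmark. Each of their layers encodes its own number of a partition instance, and the precision of the probabilities grows with the number of layers. A protocol with a counter instead repeats the same behaviour, with the same probabilities, for each counter value. One might therefore hope that for a fixed protocol the minimal witnesses eventually follow a regular pattern, or at least that they can be computed in time polynomial in $N$.

For locally defined optimisation problems such a hope is often justified. Gottesman and Irani show that translation-invariant tiling of a line, even with weights, can be solved in time polynomial in $\log N$. They obtain hardness with $N$ as the only input by passing to two dimensions or to quantum systems [6]. We show that the witness problem has this kind of hardness already for classical chains of constant width.

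Related questions have been studied for products of matrices. Emptiness of probabilistic automata is undecidable in fixed dimension [3], and Rote showed this for fixed transition matrices with the starting distribution as input [9]. Wu and He optimise over products of a prescribed length using convex hulls, and prove NP-hardness when the matrices and their dimension are part of the input [13]. In these problems exactly one matrix is chosen in each step. A subsystem is subject only to one global bound on its size, and may take several alternatives in one place and none in another. The main technical task is to control this freedom with few states per layer and with probabilities that do not depend on $N$.

**Contributions.**

- We construct one acyclic periodic family of width 6 for which determining the minimal witness size is NEXP-complete, with $N$ in binary and an explicit threshold depending on $N$ (Theorem 10). At width 9 the threshold can be fixed to $1/2$ (Theorem 12).
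- Given the period of a family of width 9 and a number $c$, it is undecidable whether the $N$-th chain has, for some $N$, a witness for the threshold $1/2$ with at most $cN+1$ states (Theorem 14).
- We give a periodic family of width 5 on which the algorithm of [7], without its optional threshold-dependent heuristics, stores at least $2^N$ partial subsystems. This bound needs no complexity assumption (Section 5).

Several tools are borrowed. Hardness comes from the tiling theorem of [6]. Encoding Post's correspondence problem by rational rotations is due to Blondel, Jeandel, Koiran and Portier [4], and the four-dimensional quaternion version to Bell and Potapov [1]. Enforcing an order on factors by cancelling group letters appears in [2]. Removing negative entries with an extra dimension goes back to Turakainen [11] and is also used in [7]. The new parts are the selection gadget of Section 4.2, its analysis for all $N$ at once, and the passage to a constant threshold.

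## 2 Preliminaries

**Markov chains and witnesses.** As in [7], a Markov chain $\mathcal M$ has finitely many states, and its transition matrix and initial distribution are rational and substochastic. Our chains have one state $\mathrm{goal}$, which has no outgoing transitions. For a set $X$ of states, $\Pr_X$ denotes the total probability of the paths to $\mathrm{goal}$ that lie entirely in $X$. The set $X$ is a *witness for* $\lambda$ if $\Pr_X\ge\lambda$. We write $\operatorname{wit}(\mathcal M,\lambda)$ for the least size of a witness, counting $\mathrm{goal}$. The definition in [7] also allows transitions to be deleted. This cannot raise the probability and so does not change the minimum.

**Path partitions.** A *directed path partition* is a partition of the states whose quotient graph, ignoring edges inside blocks, is a directed path. Its width is the size of its largest block, and the *directed path-partition width* (dppw) is the least width of such a partition. Bounded dppw implies bounded directed tree-partition width and bounded tree width [7, Section 3].

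**Matrices.** We write $\mathbf 1$ for the all-ones column vector and $e_j$ for the $j$-th unit column vector. For matrices $O_1,\dots,O_m$ and a word $w=w_1\cdots w_N$ over $\{1,\dots,m\}$, let $O_w=O_{w_1}\cdots O_{w_N}$. For a column vector, $\|\cdot\|$ is the $\ell_1$-norm. For a matrix it is the induced norm, that is, the largest absolute column sum. Unit vectors are understood in the Euclidean sense.

**Tilings.** A *tiling system* consists of a finite set $T$, relations $H,V\subseteq T\times T$ and a tile $\star\in T$. An *$n$-tiling* assigns tiles to the cells of the $n\times n$ square. Each pair of a tile and its right neighbour must be in $H$, each pair of a tile and its upper neighbour must be in $V$, and all four corners must carry $\star$.

We use three published results.

- **(A)** There is a fixed tiling system for which it is NEXP-complete to decide, given $n$ in binary, whether an $n$-tiling exists [6, Theorem 2.2].
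- **(B)** Two rotations of $\mathbb R^3$ about perpendicular axes by an angle $\varphi$ with $\cos\varphi\in\mathbb Q\setminus\{0,\pm\frac12,\pm1\}$ freely generate a free group [10].
- **(C)** Post's correspondence problem is undecidable for lists of pairs of nonempty words [8].

## 3 Periodic Markov chains

We use a restrictive model of a protocol with a counter. This only strengthens the lower bounds.

**Definition 1 (Template).** A *template* is a tuple $(\iota,W_1,\dots,W_p,f)$ with nonnegative rational entries, where

- $W_j$ is an $n_{j-1}\times n_j$ matrix with row sums at most 1, and $n_p=n_0$;
- $\iota$ is a row vector of length $n_0$ with sum at most 1;
- $f\in[0,1]^{n_0}$ is a column vector.

Its *width* is $\max_j n_j$.

For $N\ge1$, the template defines a chain $\mathcal M_N$ consisting of $N$ *periods* and the state $\mathrm{goal}$. Each period has $p$ layers, of sizes $n_0,\dots,n_{p-1}$. The transitions between consecutive layers are given by $W_1,\dots,W_p$, repeated cyclically. The first layer carries the initial distribution $\iota$, and the very last layer moves to $\mathrm{goal}$ with probabilities $W_pf$.

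Thus $\mathcal M_N$ is acyclic, has $\Theta(N)$ states, and reaches $\mathrm{goal}$ with probability $\iota(W_1\cdots W_p)^Nf$. In all our constructions the layers and $\{\mathrm{goal}\}$ form a directed path partition, so the dppw of $\mathcal M_N$ is at most the width of the template.

## 4 Hardness of the witness problem for periodic Markov chains

The reduction in [7] chooses between two rotations of the plane in each step. Such rotations commute, so a fixed set of them has only polynomially many products of length $N$. We use rotations in dimension four instead.

**Definition 2 (Rotation system).** A *rotation system* of dimension $n$ is a tuple $\mathcal R=(O_1,\dots,O_m,u,v)$ with $m\ge2$, orthogonal matrices $O_i\in\mathbb Q^{n\times n}$ and unit vectors $u,v\in\mathbb Q^n$. It is *$\varepsilon$-small* if all entries of all $O_i-I$ have absolute value at most $\varepsilon$. Its *length set* is
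$$\operatorname{Len}(\mathcal R)=\{N\ge1 \mid O_wv=u\text{ for some }w\in\{1,\dots,m\}^N\}.$$

The argument proceeds through the following reductions:
$$\text{tilings}\ \to\ \text{correspondence systems}\ \to\ \text{rotation systems of dimension 4}\ \to\ \text{templates of width 6}.$$

### 4.1 Hardness of length sets

A *correspondence system* $\mathcal E$ is a finite transducer together with two boundary words. It has an alphabet $\Sigma$, a set $Q$ of states disjoint from $\Sigma$, states $q_{\rm in},q_{\rm fin}\in Q$, and words $y_0,x_\infty\in\Sigma^*$. Its finitely many transitions have the form $(q,x,y,q')$, where the word $x\in\Sigma^+$ is read and the word $y\in\Sigma^*$ is written.

A *solution of length* $N\ge1$ is a path of $N$ transitions from $q_{\rm in}$ to $q_{\rm fin}$ whose labels $(x_1,y_1),\dots,(x_N,y_N)$ satisfy
$$y_0\,y_1\cdots y_N=x_1\cdots x_N\,x_\infty. \tag{1}$$
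Let $\operatorname{Len}(\mathcal E)$ be the set of lengths of solutions.

**Lemma 3.** *For every tiling system there is a correspondence system $\mathcal E$ with*
$$\operatorname{Len}(\mathcal E)=\{n^2+2n-3\mid n\ge2\text{ and an $n$-tiling exists}\}.$$

*Proof.* We read the square along its anti-diagonals, starting in the lower left corner, and list each anti-diagonal from left to right. For $r\ge1$ define two relations on words over $T$:

- $t_1\cdots t_r\nearrow t'_1\cdots t'_{r+1}$ if $(t_i,t'_i)\in V$ and $(t_i,t'_{i+1})\in H$ for all $i\le r$;
- $t_1\cdots t_{r+1}\searrow t'_1\cdots t'_r$ if $(t_i,t'_i)\in H$ and $(t_{i+1},t'_i)\in V$ for all $i\le r$.

For $n\ge2$, the $n$-tilings correspond exactly to the sequences
$$\star=D_1\nearrow\cdots\nearrow D_n\searrow\cdots\searrow D_{2n-1}=\star \tag{2}$$
in which $D_n$ begins and ends with $\star$.

Let $\Sigma=T\cup\{\#\}$ and $y_0=x_\infty=\star\#$. The transducer reads one letter per transition and works in rounds. A round reads a word $D\#$ and nondeterministically writes a word $D'\#$.

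In a *growing* round it writes $t'_1t'_2$ on reading $t_1$, and $t'_{i+1}$ on reading each later $t_i$. By remembering the last tile written, it checks that $D\nearrow D'$. In a *shrinking* round it writes nothing on reading $t_1$, and $t'_i$ on reading $t_{i+1}$. By remembering the last tile read, and requiring at least two tiles, it checks that $D\searrow D'$. Both kinds of round end by copying $\#$.

The finite control allows one or more growing rounds followed by one or more shrinking rounds. It also checks that the word $D$ of the first shrinking round begins and ends with $\star$.

Suppose a path from $q_{\rm in}$ to $q_{\rm fin}$ reads $D_1\#\cdots D_\ell\#$ and writes $D'_1\#\cdots D'_\ell\#$. Then (1) says precisely that $D_1=\star$, that $D'_j=D_{j+1}$ for $j<\ell$, and that $D'_\ell=\star$. If there are $n-1$ growing rounds, comparing lengths shows that there are also $n-1$ shrinking rounds. Hence the solutions describe exactly the $n$-tilings with $n\ge 2$, in the form (2). The length of such a solution is the number of letters read, which is
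$$\sum_{j=1}^{2n-2}(|D_j|+1)=(n^2-1)+(2n-2).\qquad\square$$

**Lemma 4.** *From a correspondence system $\mathcal E$ and a rational $\varepsilon>0$ one can compute an $\varepsilon$-small rotation system $\mathcal R$ of dimension 4 with $\operatorname{Len}(\mathcal R)=\operatorname{Len}(\mathcal E)$.*

*Proof.* Identify $\mathbb Q^4$ with the rational quaternions, and put
$$\xi=(3+4\mathbf i)/5,\qquad \zeta=(3+4\mathbf j)/5.$$
Conjugation by $\xi$ and by $\zeta$ rotates the pure quaternions about the axes $\mathbf i$ and $\mathbf j$, by an angle with cosine $-7/25$. By (B), $\xi$ and $\zeta$ freely generate a free group.

For every $r\ge1$, the elements $\zeta^j\xi^r\zeta^{-j}$ with $j\ge1$ therefore freely generate a free group as well. Identify the symbols of $\Sigma\cup Q$ with distinct elements of this list. For the $i$-th transition $(q,x,y,q')$, let $O_i$ be the matrix of the map
$$z\mapsto (q\,x\,q'^{-1})\,z\,y^{-1}.$$
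If necessary, list a transition twice to ensure $m\ge2$. Multiplication by a rational unit quaternion is rational and orthogonal, and hence so is $O_i$. Put $u=q_{\rm in}y_0$ and $v=q_{\rm fin}x_\infty$.

Every symbol has distance $|\xi^r-1|$ from 1. The powers of the unit complex number $\xi$ come arbitrarily close to 1. Trying $r=1,2,\dots$ therefore eventually gives an $\varepsilon$-small system.

Now let $w$ index any sequence of transitions $(q_j,x_j,y_j,q'_j)$, $1\le j\le N$, not necessarily a path. The equation $O_wv=u$ is equivalent to the following equation in the free group:
$$(q_{\rm in}^{-1}q_1)\,x_1\,(q_1'^{-1}q_2)\,x_2\cdots x_N\,(q_N'^{-1}q_{\rm fin})\,x_\infty=y_0y_1\cdots y_N.$$
On the left, delete every bracket whose two states agree. The result is a reduced word, because the $x_j$ are nonempty and letters of $\Sigma$ occur only with positive exponent. The right side is reduced and contains no state symbols. So equality holds if and only if all brackets vanish and (1) holds. This means exactly that the sequence is a solution. $\square$

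The map $n\mapsto n^2+2n-3$ is injective and computable in polynomial time. The single case $n=1$ can be treated separately, so (A) and the two lemmas give:

**Proposition 5.** *For every $\varepsilon>0$ there is an $\varepsilon$-small rotation system of dimension 4 whose length set, written in binary, is NEXP-hard.*

### 4.2 Hardness of the witness problem

Fix $d\ge2$. We turn rotation systems of dimension $d-1$ into templates of width $d+1$. Let
$$\Pi=\tfrac1d\mathbf 1\mathbf 1^{\top},\qquad K=\tfrac12(I+\Pi).$$
The matrix $K$ is doubly stochastic, and all its entries are at least $1/(2d)$.

#### 4.2.1 An optional matrix multiplication

The basic gadget consists of $d$ parallel paths, called *rails*, and one further path, called the *track*. The rails alone act as the identity. Together with the complete track they perform a prescribed matrix multiplication. We first work with edge weights and scale them to probabilities later.

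Let $\delta\in(0,1)$ be rational, and let $R\in\mathbb Q^{d\times d}$ have all column sums equal to 1. Entries of $R$ may be negative. The *segment for $R$* has layers $0,\dots,d+2$. Layer $j$ contains the rail states $s_{j,1},\dots,s_{j,d}$, and for $1\le j\le d+1$ it also contains the track state $z_j$. The edges are as follows, with $1\le i\le d$ throughout.

| Edge | Weight | Range |
|---|---|---|
| $s_{j,i}\to s_{j+1,i}$ | $1$ | $0\le j\le d+1$ |
| $z_j\to z_{j+1}$ | $1$ | $1\le j\le d$ |
| $s_{j,i}\to z_{j+1}$ | the $i$-th entry of $a_j$ | $0\le j\le d$ |
| $z_j\to s_{j+1,j}$ | $b_j=\delta/(1+j\delta)$ | $1\le j\le d$ |
| $z_{d+1}\to s_{d+2,i}$ | $1$ | |

To define the column vectors $a_j$, put
$$h_j=(R-I)e_j+\delta^2\mathbf 1,\qquad g_j=h_j/b_j\qquad(1\le j\le d),$$
as well as $g_0=0$ and $g_{d+1}=\delta(1+(d+1)\delta)\mathbf 1$. Then let
$$A_j=I+\sum_{1\le i<j}h_ie_i^{\top}\quad(0\le j\le d+1),\qquad a_j=A_j^{-1}(g_{j+1}-g_j)\quad(0\le j\le d).$$
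Lemma 7 will ensure that the inverses exist and that the weights are positive.

For a set $Y$ of states of the segment, let $G_Y$ be the matrix whose entry $(i,i')$ is the total weight of the paths from $s_{0,i}$ to $s_{d+2,i'}$ inside $Y$. Call $Y$ *plain* if it consists of exactly the rail states, and *full* if it contains all states. Define
$$\nu=d(d+3),\qquad \gamma=d\delta\,(1+(d+2)\delta),\qquad \theta=(1+\gamma)^{1/(d+1)}.$$
A plain set has $\nu$ states, and a full set has $\nu+d+1$.

**Lemma 6.** *Suppose that $A_0,\dots,A_d$ are invertible. Then $G_Y=I$ if $Y$ is plain, and $G_Y=R+\gamma\Pi$ if $Y$ is full.*

*Proof.* The plain case is immediate. In the full case, place a row vector $\pi$ of weights on layer 0. We claim that for $1\le j\le d+1$, the rail states of layer $j$ receive $\pi A_j$ and $z_j$ receives $\pi g_j$.

For $j=1$ this holds because $A_1=I$ and $a_0=g_1$. If it holds for some $j\le d$, then $z_{j+1}$ receives $\pi g_j+\pi A_ja_j=\pi g_{j+1}$. The rail states of layer $j+1$ receive $\pi A_j+\pi g_jb_je_j^{\top}=\pi A_{j+1}$. This proves the claim.

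The last step therefore gives
$$G_Y=A_{d+1}+g_{d+1}\mathbf 1^{\top}=R+\bigl(\delta^2+\delta(1+(d+1)\delta)\bigr)\mathbf 1\mathbf 1^{\top}=R+\gamma\Pi.\qquad\square$$

The $d+1$ track states together multiply the column sums by $\theta^{d+1}$. As in a Lagrangian relaxation, we regard $\theta$ as the price of one state. At this price the plain and the full set break even. The next lemma shows that every other set makes a loss.

**Lemma 7.** *There are rationals $\delta,\rho,\eta\in(0,1)$, depending only on $d$ and with $\gamma\le1$, such that the following holds whenever all entries of $R-I$ have absolute value at most $\rho$.*

1. *The segment for $R$ is defined, all its weights lie in $(0,1]$, and all entries of $a_0$ are at least $\delta$.*
2. *If $Y$ is plain or full, then $\|G_YK\|=\theta^{|Y|-\nu}$.*
3. *For every other $Y$, we have $\|G_YK\|\le(1-\eta)\,\theta^{|Y|-\nu}$.*

*Proof.* First let $R=I$. Then $g_j=\delta(1+j\delta)\mathbf 1$ for $1\le j\le d+1$. For $1\le j\le d$, the matrix $A_j$ has determinant $1+(j-1)\delta^2$ and multiplies $\mathbf 1$ by this number. Hence
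$$a_0=\delta(1+\delta)\mathbf 1,\qquad a_j=\frac{\delta^2}{1+(j-1)\delta^2}\,\mathbf 1\quad(1\le j\le d).$$
Consider $\delta\to0$ with $d$ fixed. All weights are then at most 1, the number of paths is constant, and
$$\theta=1+\frac{d}{d+1}\,\delta+O(\delta^2).$$
Let $Y$ be neither plain nor full. There are two cases.

*Case 1: $Y$ misses a state of some rail $i$.* Every path that visits the track has weight $O(\delta)$. So column $i$ of $G_Y$ has sum $O(\delta)$, and every other column has sum at most $1+O(\delta)$. Each column sum of $G_YK$ is a convex combination of these sums, in which column $i$ has coefficient at least $1/(2d)$. Therefore
$$\|G_YK\|\le1-\frac1{2d}+O(\delta),$$
whereas $\theta^{|Y|-\nu}\to1$.

*Case 2: $Y$ contains all rail states and a nonempty proper subset of the track.* A path inside $Y$ cannot follow the track all the way from $z_1$ to $z_{d+1}$. Consider a path that visits the track. If it first enters after $z_1$, it uses an edge of weight $O(\delta^2)$. If it enters at $z_1$, it must leave before $z_{d+1}$, and so it uses two edges of weight $O(\delta)$. Hence $\|G_YK\|\le1+O(\delta^2)$, whereas $\theta^{|Y|-\nu}\ge\theta$.

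We can thus fix a rational $\delta$ such that $\gamma\le1$, all entries of the $a_j$ lie in $(0,1)$, and $\|G_YK\|<\theta^{|Y|-\nu}$ for each of the finitely many sets $Y$ in the two cases. Choose $\eta>0$ such that these inequalities remain strict with the factor $1-\eta$ on the right.

Near $R=I$, the matrices $A_j$ stay invertible and the weights depend continuously on $R$. The number $\theta$ does not depend on $R$. So all these strict inequalities, and also the inequality $a_0>\delta\mathbf 1$, persist for a sufficiently small $\rho$. This proves (1) and (3).

For (2), the matrix $G_YK$ is nonnegative by (1). By Lemma 6, all its column sums equal 1 in the plain case and $1+\gamma=\theta^{d+1}$ in the full case. $\square$

#### 4.2.2 Assembling the template

Fix the constants of Lemma 7, and a rational $\sigma$ with
$$0<\sigma\le\min\Bigl\{\frac1{2d},\frac\delta2\Bigr\},\qquad 1+\sigma<\theta,\qquad(1+\sigma)(1-\eta)<1. \tag{3}$$
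Let $B$ be the $d\times(d-1)$ matrix obtained by appending the row $(-1,\dots,-1)$ to the identity matrix. Let $C$ consist of the first $d-1$ rows of $I-\Pi$. Then
$$CB=I,\qquad BC=I-\Pi,\qquad \mathbf 1^{\top}B=0,\qquad C\mathbf 1=0. \tag{4}$$

Given an $\varepsilon$-small rotation system $\mathcal R=(O_1,\dots,O_m,u,v)$ of dimension $d-1$, put
$$R_i=\Pi+BO_iC,\qquad \iota=\frac1{4d}\bigl(\mathbf 1^{\top}+\sigma u^{\top}C\bigr),\qquad f=\frac1d\bigl(\mathbf 1+\sigma Bv\bigr).$$
The columns of $R_i$ sum to 1, and $R_i-I=B(O_i-I)C$. We fix a rational $\varepsilon=\varepsilon_d>0$, depending only on $d$, so small that Lemma 7 applies to every $R_i$.

The entries of $u^\top C$ have absolute value at most 1, and those of $Bv$ at most $d$. Hence $\iota$ is positive, has sum $1/4$, and has entries at most $(1+\sigma)/(4d)$. The vector $f$ is positive and has sum 1.

One period of the template $\mathcal T(\mathcal R)$ consists of the segments for $R_1,\dots,R_m$, in this order. The last layer of each segment is joined to the first layer of the next by edges with weight matrix $K$. Finally, all weights are divided by $d$. Every state had outgoing weight at most $\max\{2,d\}=d$, so with $\iota$ and $f$ this gives a template of width $d+1$.

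Define
$$c=m\nu+d+1,\qquad \alpha=(1+\gamma)\,d^{-(d+3)m},\qquad \beta=2^{-m}d^{-(d+3)m},$$
$$\mu_N=\frac{\alpha^N}{4d},\qquad \lambda_N=\mu_N+\frac{\sigma^2\beta^N}{4d^2}.$$
Note that $0<\beta<\alpha<1$.

Let $X$ be a set of states of $\mathcal M_N$ that contains $\mathrm{goal}$, and let $X_1,\dots,X_{mN}$ be its intersections with the segments. Every path from the first layer to $\mathrm{goal}$ has $(d+3)mN$ edges, so
$$\Pr\nolimits_X=d^{-(d+3)mN}\;\iota\,(G_{X_1}K)\cdots(G_{X_{mN}}K)\,f. \tag{5}$$

Call $X$ *well-formed* if exactly $N$ of the sets $X_t$ are full and all others are plain. Then $|X|=cN+1$. The *word* of a well-formed set lists, in order, the indices $i\in\{1,\dots,m\}$ of its full segments. We do not require one full segment in each period. Every $w\in\{1,\dots,m\}^N$ occurs as a word, since we may fill the segment for $R_{w_t}$ in period $t$.

**Lemma 8.** *Let $X$ contain $\mathrm{goal}$.*

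1. *We have $\Pr_X\le(1+\sigma)\,\mu_N\,\theta^{|X|-cN-1}$.*
2. *If $|X|\le cN+1$ and $X$ is not well-formed, then $\Pr_X<\mu_N$.*
3. *If $X$ is well-formed with word $w$, then $\Pr_X=\mu_N+\dfrac{\sigma^2\beta^N}{4d^2}\,u^{\top}O_wv$.*

*Proof.* From (5), the bound on the entries of $\iota$, and $\|f\|=1$, we get
$$\Pr\nolimits_X\le d^{-(d+3)mN}\,\frac{1+\sigma}{4d}\prod_t\|G_{X_t}K\|.$$
By Lemma 7, each factor of the product is at most $\theta^{|X_t|-\nu}$. The exponents add up to $(|X|-cN-1)+(d+1)N$. Since $\theta^{d+1}=1+\gamma$, this proves (1).

For (2), if $|X|\le cN$, then (1) and (3) give $\Pr_X\le(1+\sigma)\mu_N/\theta<\mu_N$. Suppose instead that $|X|=cN+1$. If all $X_t$ were plain or full, counting states would show that exactly $N$ are full. So some $X_t$ is neither, and Lemma 7 improves the bound by a factor $1-\eta$. Hence $\Pr_X\le(1+\sigma)(1-\eta)\mu_N<\mu_N$.

For the last item, we have $K=\Pi+\frac12BC$, and a full segment for $R_i$ has the matrix $(1+\gamma)\Pi+BO_iC$. By (4), the product of matrices in (5) equals
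$$(1+\gamma)^N\,\Pi+2^{-mN}BO_wC.$$
The claim follows from $\iota\Pi f=\frac1{4d}$, $\iota B=\frac{\sigma}{4d}u^{\top}$ and $Cf=\frac\sigma dv$. $\square$

**Proposition 9.** *Let $\mathcal R$ be an $\varepsilon_d$-small rotation system of dimension $d-1$. For every $N\ge1$, the chain $\mathcal M_N$ of $\mathcal T(\mathcal R)$ satisfies*
$$\operatorname{wit}(\mathcal M_N,\lambda_N)=\begin{cases}cN+1&\text{if }N\in\operatorname{Len}(\mathcal R),\\ cN+2&\text{otherwise.}\end{cases}$$
*The witnesses of size $cN+1$ are exactly the well-formed sets whose word $w$ satisfies $O_wv=u$.*

*Proof.* Since $\lambda_N>\mu_N$, Lemma 8 shows that every witness with at most $cN+1$ states is well-formed. It also shows that a well-formed set with word $w$ is a witness if and only if $u^{\top}O_wv\ge1$. As $u$ and $O_wv$ are unit vectors, this means $O_wv=u$.

It remains to give a witness with $cN+2$ states. Take the well-formed set in which the second segment of every period is full. Its probability falls short of $\lambda_N$ by at most $2\sigma^2\beta^N/(4d^2)\le\sigma^2\mu_N$.

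Add the state $z_1$ of the very first segment. This changes $G_{X_1}$ from $I$ to $I+b_1a_0e_1^{\top}$. In (5), the vector to the right of $G_{X_1}$ has the form $Ky$, where $y\ge0$ has sum $(1+\gamma)^N$. Its first entry is therefore at least $(1+\gamma)^N/(2d)$. We also have $\iota a_0\ge\delta/4$ and $b_1\ge\delta/2$. So the probability grows by at least
$$\frac{\delta^2\alpha^N}{16d}=\frac{\delta^2}4\,\mu_N\ge\sigma^2\mu_N.\qquad\square$$

**Theorem 10.** *There are a fixed template of width 6, an integer $c$ and positive rationals $\alpha,\beta,\sigma$ with the following property. For $\lambda_N=\alpha^N/20+\sigma^2\beta^N/100$ and all $N\ge1$,*
$$\operatorname{wit}(\mathcal M_N,\lambda_N)\in\{cN+1,\;cN+2\},$$
*and it is NEXP-complete to decide, given $N$ in binary, whether the value is $cN+1$.*

*Proof.* Apply Proposition 9 with $d=5$ to the rotation system that Proposition 5 provides for $\varepsilon_5$. This gives the two values and the hardness. For membership in NEXP, construct $\mathcal M_N$ and $\lambda_N$, guess a set $X$ of $cN+1$ states, and evaluate (5) exactly. This takes time polynomial in $N$. $\square$

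#### 4.2.3 A constant threshold

The threshold in Theorem 10 decays with $N$ and has $\Theta(N)$ bits. We now add a part to the chain that contributes exactly $1/2-\lambda_N$. The point to check is that a subsystem cannot profit from dropping states of this part and spending them elsewhere.

Let $d=5$, so that a period has $8m$ layers and $\theta^6=1+\gamma$. Add three states $r_+,r_-,r_0$ to every layer. Together they form the *compensator*, which has no edges to or from the segments.

Inside a period, each new state moves to its copy in the next layer with probability 1. At the end of a period, the transition matrix on $(r_+,r_-,r_0)$ is
$$\begin{pmatrix}\frac{\alpha+\beta}2&\frac{\alpha-\beta}2&1-\alpha\\[2pt] \frac{\alpha-\beta}2&\frac{\alpha+\beta}2&1-\alpha\\[2pt] 0&0&1\end{pmatrix}.$$
Extend $\iota$ by the entries $\bigl(\frac{1+\sigma}8,\frac{1-\sigma}8,\frac14\bigr)$ and $f$ by the entries $\bigl(1-\frac{5+\sigma}{25},\,1-\frac{5-\sigma}{25},\,1\bigr)$. The result is a template of width 9. Denote its chains by $\mathcal M'_N$, and put $c'=c+24m$.

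**Lemma 11.** *For all $N\ge1$ we have $\operatorname{wit}(\mathcal M'_N,\frac12)=\operatorname{wit}(\mathcal M_N,\lambda_N)+24mN$.*

*Proof.* The compensator has $24mN$ states and initial mass $1/2$. After $t$ complete periods, the mass on $r_\pm$ is $(\alpha^t\pm\sigma\beta^t)/8$. Mass is lost only through the final vector, and the amount lost is
$$\frac{\alpha^N+\sigma\beta^N}8\cdot\frac{5+\sigma}{25}+\frac{\alpha^N-\sigma\beta^N}8\cdot\frac{5-\sigma}{25}=\lambda_N.$$
So a set containing the whole compensator is a witness for $1/2$ if and only if its part in $\mathcal M_N$ is a witness for $\lambda_N$. In view of Proposition 9, it suffices to show that every witness with at most $c'N+1$ states contains the whole compensator.

Suppose that $X$ contains $\mathrm{goal}$, has at most $c'N+1$ states, and misses a compensator state. Let $t$ be the first period in which such a state is missing, and put $n=N-t+1\ge1$.

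In $\mathcal M'_N$, this state is visited with probability at least $\alpha^{t-1}/16$. From it, $\mathrm{goal}$ is reached with probability at least $1/2$. The compensator therefore contributes at most $\frac12-\alpha^{t-1}/32$ to $\Pr_X$.

At most $24mn$ compensator states are missing, so $X$ has at most $cN+1+24mn$ states in $\mathcal M_N$. We have $\gamma\le1$ and $\alpha\le2\cdot5^{-8m}$. By Lemma 8, these states contribute at most
$$(1+\sigma)\,\frac{\alpha^N}{20}\,(1+\gamma)^{4mn}\le\frac{\alpha^{t-1}}{10}\Bigl(\frac{32}{5^8}\Bigr)^{mn}<\frac{\alpha^{t-1}}{32}.$$
Hence $\Pr_X<1/2$. $\square$

Together with Theorem 10, this proves:

**Theorem 12.** *There are a fixed template of width 9 and an integer $c$ such that its chains satisfy $\operatorname{wit}(\mathcal M_N,\frac12)\in\{cN+1,\,cN+2\}$ for all $N\ge1$, and it is NEXP-complete to decide, given $N$ in binary, whether the value is $cN+1$.*

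### 4.3 Consequences

**Corollary 13.** *For each of the two families of Theorems 10 and 12, with the thresholds given there, the following holds.*

1. *Unless EXP = NEXP, no algorithm solves the witness problem on this family in time polynomial in the size of the explicitly given chain.*
2. *The minimal witness size minus $cN$ is not an ultimately periodic function of $N$.*

*Proof.* The explicit instance can be built in time polynomial in $N$. An algorithm as in (1) would therefore put an NEXP-complete problem in EXP. Ultimate periodicity would put it in P, contradicting the time hierarchy theorem. $\square$

NP-hardness cannot be expected in place of the first item. There is only one instance for each $N$, so it would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Theorem 14.** *Given a template of width 9 and an integer $c$, it is undecidable whether $\operatorname{wit}(\mathcal M_N,\frac12)\le cN+1$ for some $N$. This holds even under the promise that either the value is $cN+2$ for all $N$, or it is $cN+1$ for infinitely many $N$.*

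*Proof.* An instance of Post's problem as in (C) is a correspondence system with one state and empty boundary words. Solutions can be concatenated, so its length set is empty or infinite. Apply Lemma 4, Proposition 9 and Lemma 11. All steps are effective, because for $d=5$ the numbers $\delta$, $\sigma$ and $\varepsilon_5$ are fixed rationals that do not depend on the instance. $\square$

## 5 A lower bound for pruning by domination

Algorithm 2 of [7] processes a directed tree partition from the leaves to the root. For each block it stores the partial subsystems that survive a convex-hull domination test. Only in its last line does it use the threshold and the values of the initial probabilities, to pick a smallest witness from the list stored at the root. That list must therefore serve all initial distributions with the same support. We show that every such list can be forced to be exponentially long, whatever domination relation produced it.

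**Theorem 15.** *There is a fixed template of width 5, whose chain $\mathcal M_N$ has $66N+1$ states, with the following property. Let $\mathcal S$ be a collection of sets of states of $\mathcal M_N$. Suppose that $\mathcal S$ contains a minimal witness for every initial distribution whose support is the first layer, and for every threshold that has a witness. Then $|\mathcal S|\ge2^N$.*

*Proof.* Let $d=4$ and $m=2$, and let $\xi,\zeta$ be as in Lemma 4. Let $O_1$ and $O_2$ be conjugation by $\xi^r$ and $\zeta^r$ on the pure quaternions, with $r$ chosen so that both are $\varepsilon_4$-close to the identity. Put $v=\mathbf i$, and take the template $\mathcal T(O_1,O_2,v,v)$. Each of its two segments has $28+5$ states.

The $2^N$ vectors $O_wv$ with $w\in\{1,2\}^N$ are pairwise distinct. To see this, write $\hat w$ for the product of factors $\xi^r,\zeta^r$ given by $w$. If $O_wv=O_{w'}v$, then $g=\hat w^{-1}\hat w'$ commutes with $\mathbf i$, and hence with $\xi^r$. In the free group on $\xi^r$ and $\zeta^r$, only the powers of $\xi^r$ commute with $\xi^r$. The total exponent sum of $g$ is zero, so $g=1$ and $w=w'$.

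Now fix $w$ and replace the target vector of the rotation system by $u=O_wv$. This changes only the initial distribution, whose support remains the first layer. By Proposition 9, every minimal witness for $\lambda_N$ is then a well-formed set with word $w$. So $\mathcal S$ contains a different set for each $w$. $\square$

By the correctness of the algorithm [7, Section 5.2], its root list satisfies the hypothesis of Theorem 15. This gives:

**Corollary 16.** *On the chains of Theorem 15 with the partition into layers, Algorithm 2 of [7], without the optional threshold-dependent heuristics, stores at least $2^N$ partial subsystems for the root block.*

## 6 Conclusion

This paper examined whether repetition makes minimal witnesses easier to compute in Markov chains of low width. Determining their size is NEXP-complete for one fixed acyclic family, with the number of periods in binary as the only input. Width 6 suffices when the threshold depends on that number, and width 9 suffices for the threshold $1/2$. Unless EXP = NEXP, no refinement of the algorithm of [7] can therefore be exact and polynomial on every fixed protocol with a counter.

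Two questions remain open. First, we do not claim that the widths 6, 9 and 5 are optimal. Second, the results say nothing about approximation, since a witness within one state of the optimum is easy to write down in our hard families. It would be interesting to know how hard it is, for a fixed template and $N$ in binary, to determine the minimal size up to an additive error that grows with $N$.
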